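\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Listen Before You Ask Again:\\ The Bounded-Round Distortion of Matching and Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism that knows the rankings of $n$ agents, and asks each of them for a constant number $\lambda$ of her unnormalized values, can approximate the optimal social welfare with \emph{distortion} $O(n^{1/\lambda})$. Two queries can be asked at once, but the known mechanisms for $\lambda\ge3$ wait for answers before asking again. Amanatidis, Birmpas, Filos-Ratsikas and Voudouris conjectured that such adaptivity is unavoidable. We prove their conjecture in a sharp form: in One-Sided Matching, a deterministic mechanism can reach distortion $O(n^{1/\lambda})$ if and only if it is allowed at least $\lambda-1$ rounds of queries.

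More generally, fix a number $r$ of rounds. Every deterministic matching mechanism with $n^{o(1)}$ queries per agent has distortion $\Omega(n^{1/(e(r+1))})$, and a new mechanism achieves $O(n^{1/(r+2)})$ with $O(\log n)$ queries. For one round and two to six queries, the exact exponents are $\frac12,\frac12,\frac25,\frac25,\frac38$. For general social choice with $m$ alternatives, the optimal deterministic distortion is $\Theta(\min\{n^{1/(r+1)},m^{1/r}/\lambda\})$ whenever $r+1\le\lambda\le\min\{n^{O(1)},m^{1/r-\varepsilon}\}$ for a fixed $\varepsilon>0$. If, in addition, $m$ is at least a sufficiently large polynomial in $n$, then randomization is worth exactly one more round.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rankings are easy to report, but they say little about how much an agent values each option. The resulting loss of social welfare is measured by the \emph{distortion} \cite{PR06}. Amanatidis et al.~\cite{ABFV21,ABFV22} proposed to reduce this loss by asking each agent for a few of her values. They later showed \cite{ABFV24} that two such queries give distortion $O(\sqrt n)$ for One-Sided Matching and many related problems, without randomization or normalization. Ebadian and Shah~\cite{ES25} obtained the optimal bound $O(n^{1/\lambda})$ for every constant number $\lambda$ of queries, and $O(\min\{n,m\}^{1/\lambda})$ for choosing one of $m$ alternatives. Most recently, logarithmically many queries were shown to be necessary and sufficient for constant distortion \cite{AFV26}.

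The two-query mechanism has a feature that its successors lack. Its questions depend only on the rankings, so they fit in one questionnaire. The later mechanisms choose what to ask an agent after hearing from the others. This is a real cost. An extra line on a form requires little effort, whereas an extra round requires contacting the whole population again and waiting for its slowest member.

The authors of \cite{ABFV24} closed their paper with two predictions about this cost. One was that adaptivity is needed to reach distortion $O(n^{1/\lambda})$ with $\lambda\ge3$ queries. The other was that it is needed to reach $O(\sqrt m)$ with two queries in elections where $m=o(n)$. Adaptive mechanisms with these guarantees have since been found, but to our knowledge both predictions have remained open. They are the first cases of a broader question:
\begin{quote}
\emph{How low can the distortion be if the agents can be consulted only $r$ times, and can longer questionnaires make up for fewer rounds?}
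\end{quote}

\subsection{Results and Technical Overview}

We prove both predictions, and show that a bounded number of rounds forces polynomial distortion even when queries are plentiful. Throughout, $r$ is a constant, $\lambda$ bounds the total number of queries per agent, and values are nonnegative and otherwise unrestricted. Mechanisms are deterministic unless stated otherwise.

For One-Sided Matching we prove three results.
\begin{itemize}
\item \emph{Every round is needed.} For constant $\lambda\ge3$, distortion $O(n^{1/\lambda})$ is achievable exactly when $r\ge\lambda-1$. With one round fewer, the optimum is $\Theta(n^{1/(\lambda-1)})$, so the last query brings no asymptotic gain (Corollary~\ref{cor:sharp}).
\item \emph{Queries cannot replace rounds.} Let $\gamma_r=r^r/(r+1)^{r+1}$, which exceeds $1/(e(r+1))$. With $n^{o(1)}$ queries, the distortion is at least $n^{\gamma_r-o(1)}$ (Theorem~\ref{thm:many}). For one round this is $n^{1/4-o(1)}$.
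\item \emph{Queries do help up to a point.} With $2p+r-1$ queries, a polynomial-time mechanism has distortion $O(n^{p/(p(r+2)-1)})$, and hence $O(n^{1/(r+2)})$ with $O(\log n)$ queries (Theorem~\ref{thm:upper}). In particular, $\sqrt n$ can be beaten in a single round. For one round and two to six queries, this mechanism is optimal up to constant factors (Theorem~\ref{thm:exact}).
\end{itemize}
These bounds extend to Two-Sided Matching, General Graph Matching and the other graph problems listed in \cite{ABFV24}. For many queries they place the optimal exponent between $\gamma_r$ and $1/(r+2)$. These differ by a factor smaller than $e$, and we do not close this gap.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Queries per agent & 2 & 3 & 4 & 5 & 6 & $\Theta(\log n)$\\
\midrule
Unlimited rounds \cite{ABFV22,ABFV24,ES25,AFV26} & $1/2$ & $1/3$ & $1/4$ & $1/5$ & $1/6$ & $0$\\
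One round & $1/2$ & $\mathbf{1/2}$ & $\mathbf{2/5}$ & $\mathbf{2/5}$ & $\mathbf{3/8}$ & $\mathbf{[1/4,\,1/3]}$\\
\bottomrule
\end{tabular}
\caption{The exponent of $n$ in the optimal deterministic distortion of One-Sided Matching. Bold entries are new.}
\end{table}

The new ingredient of the mechanism is a nested serial dictatorship. After assigning agents to copies of the items, we run a second serial dictatorship inside each group of agents who received the same item. If the answers reveal only a small matching, then few groups can matter, and each of them conceals little.

The difficulty in the lower bounds is that the mechanism knows all rankings and can aim its queries accordingly. We build profiles that contain many overlapping groups of agents, each of which could derive high welfare from a different position of the rankings. After each round, the adversary moves to a smaller group whose relevant positions were mostly missed.

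\paragraph{Results for general social choice.}
Here the bounds are tight. For fixed $C,\varepsilon>0$ and $r+1\le\lambda\le\min\{n^C,m^{1/r-\varepsilon}\}$, the optimal distortion is
\[
\Theta\left(\min\left\{n^{1/(r+1)},\ m^{1/r}/\lambda\right\}\right)
\]
(Theorem~\ref{thm:voting}). Two simultaneous queries thus give $\Theta(\min\{\sqrt n,m\})$. This is $\omega(\sqrt m)$ when $m\to\infty$ and $m=o(n)$, as predicted. With sufficiently many alternatives, polynomially many queries are no better than $r+1$. For constant $\lambda\le r$, the known bound $\Theta(\min\{n,m\}^{1/\lambda})$ \cite{ABFV24,ES25} applies, so all constant pairs $(r,\lambda)$ are now settled.

We also compare rounds with randomization. If $r+1\le\lambda\le n^C$ and $m\ge(n\lambda)^{r+3}$, the optimal randomized distortion is $\Theta(n^{1/(r+2)})$, which is the deterministic bound for $r+1$ rounds (Theorem~\ref{thm:random}). Finally, in both matching and social choice, a mechanism that randomizes only its output can be made deterministic with one more round of one query per agent, at a loss of a factor of $4$ (Theorem~\ref{thm:derandomize}).

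\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:matching} treats One-Sided Matching, and Section~\ref{sec:graphs} transfers the results to graph problems. Section~\ref{sec:voting} covers social choice and randomization, and Section~\ref{sec:open} lists what remains open.

\subsection{Additional Related Work}

The closest works are \cite{ABFV24} and \cite{ES25}. Serial dictatorship over copies of the items, and the use of approximately stable committees \cite{JMW20} to place queries, come from \cite{ABFV24}. Iterating these tools with the agents weighted by their previous answers is the idea of Ebadian and Shah. Lemmas~\ref{lem:sd}, \ref{lem:round} and~\ref{lem:round-voting} express that step in our notation. Our upper bounds for $\lambda=r+1$ in matching, and for constant $\lambda$ in deterministic social choice, are essentially theirs, once the first two queries are asked together. The lower bounds of \cite{ABFV21,ABFV22,ABFV24,CF24,AFV26} for general mechanisms do not depend on the number of rounds. Theorem~\ref{thm:sharp} starts from the geometrically decreasing values used in \cite{ABFV22,ABFV24}.

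Adaptivity has been examined in neighboring models. Ma et al.~\cite{MML21} consider adaptive and non-adaptive threshold queries. Filos-Ratsikas and Kalantzis~\cite{FK26} show that beating distortion $2$ in stable matching takes $\Omega(n)$ non-adaptive queries per agent. Bhaskar et al.~\cite{BKP26} obtain distortion close to $1$ by non-adaptive random sampling, for unit-sum values and large electorates. Rounds of interaction have also been studied for matching when no rankings are given \cite{DNO14,ANRW15,MMS26}.

Hiding one important substructure among many overlapping ones is familiar from streaming lower bounds for matching \cite{GKK12,K13}. The set systems in our one-round bounds are skew Bollob\'as systems with a gap (see \cite{HF23}), and our elections use low-degree polynomials in the manner of Nisan--Wigderson designs \cite{NW94}.

\section{Preliminaries on Mechanisms, Rounds, and Distortion}\label{sec:prelim}

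There is a set $\N$ of $n$ agents and a set $\A$ of options. Agent $i$ has a private value $v_{i,a}\ge0$ for each option $a$. She also has a public strict ranking $\succ_i$, which is \emph{consistent} with her values: $a\succ_i b$ implies $v_{i,a}\ge v_{i,b}$.

An outcome $X$ gives each agent an option $X(i)$. In \emph{One-Sided Matching}, the options are $n$ items and $X$ is a bijection. In \emph{general social choice}, the options are $m$ alternatives and everyone receives the same one. The social welfare is $\SW(X)=\sum_i v_{i,X(i)}$, and $\OPT$ is its maximum. We write $[d]=\{1,\dots,d\}$ and $x^+=\max\{x,0\}$.

\begin{definition}
An \emph{$(r,\lambda)$-mechanism} receives the rankings and proceeds in at most $r$ rounds. In each round it chooses a set of pairs $(i,a)$, based on the rankings and all earlier answers, and learns the values $v_{i,a}$. Each agent is queried at most $\lambda$ times in total. The mechanism then returns an outcome. Its \emph{distortion} is the supremum, over instances of the given size with $\OPT>0$, of $\OPT$ divided by the (expected) welfare of this outcome.
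\end{definition}

The \emph{revealed value} of agent $i$ for $a$ is the largest answer she gave about an option ranked at or below $a$, or $0$ if there is none. It is at most $v_{i,a}$. Let $R$ be the largest welfare of an outcome under the values revealed \emph{by the end} of the execution. Our deterministic mechanisms return such an outcome, and so obtain welfare at least $R$. We measure their progress as follows.

\begin{definition}
A vector $w\in\mathbb R_{\ge0}^{\N}$ is a \emph{$(K,E)$-cap} if
\[
\sum_i w_i\le K R\qquad\text{and}\qquad \sum_i\bigl(v_{i,X(i)}-w_i\bigr)^+\le E R\quad\text{for every outcome }X.
\]
\end{definition}

If a $(K,E)$-cap exists, then $\OPT\le(K+E)R$.

\section{One-Sided Matching in Few Rounds}\label{sec:matching}

\subsection{The Mechanism}

For $S\subseteq\N$ and an integer $c\ge1$, the procedure $\SD(S,c)$ creates $c$ fresh copies of every item. The agents of $S$ then take turns, each picking her favorite item of which a copy remains. We call the agents who pick the same item a \emph{class}.

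\begin{lemma}\label{lem:sd}
Suppose that the agents of $S$ have weights $w_i\ge0$ and pick in non-increasing order of weight, and let $A=\SD(S,c)$. For every matching $X$, the agents of $S$ with $X(i)\succ_i A(i)$ have total weight at most $\frac1c\sum_{i\in S}w_i$. In particular, under any picking order there are at most $|S|/c$ such agents.
\end{lemma}

\begin{proof}
If $X(i)\succ_i A(i)$, then $c$ agents of weight at least $w_i$ picked $X(i)$. These groups are disjoint for different $i$, since $X$ is a matching. For the last statement, take unit weights.
\end{proof}

\begin{lemma}\label{lem:round}
Let $w$ be a $(K,E)$-cap that is known before some round. Compute $A=\SD(\N,c)$ in non-increasing order of $w$, and ask each agent $i$ about $A(i)$ in that round. The answers $w'_i$ form a $(c,E+K/c)$-cap.
\end{lemma}

\begin{proof}
Giving each item to the member of its class with the largest answer shows that $\sum_iw'_i\le cR$. For any matching $X$,
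\begin{equation}\label{eq:step}
(v_{i,X(i)}-w'_i)^+\le(v_{i,X(i)}-w_i)^++w_i\cdot\mathbf 1[X(i)\succ_i A(i)].
\end{equation}
Sum over $i$ and apply Lemma~\ref{lem:sd}.
\end{proof}

Each later round thus shrinks the cap, and the task is to extract a small cap from the first round. Fix an integer $p\ge1$ and set
\[
D=\left\lceil n^{p/(p(r+2)-1)}\right\rceil,\qquad \theta=D^{r+2}/n,\qquad c_j=\lceil D^r/\theta^j\rceil\quad\text{for }j\in[p-1].
\]
The choice of $D$ ensures that $\theta^p\ge D$, and so $\theta\ge1$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Let $A_0=\SD(\N,D^r)$
\For{$j=1,\dots,p-1$}
 \State Let $A_j=\SD(\N,Dc_j)$
 \State Run $\SD(S,c_j)$ separately on each class $S$ of $A_j$, and let $A'_j$ be the combined assignment
\EndFor
\State In round $1$, ask each $i$ about her top item, $A_0(i)$, and all items $A_j(i),A'_j(i)$
\State Compute the cap $w$ of Lemma~\ref{lem:first}
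\For{$t=2,\dots,r$}
 \State Perform round $t$ as in Lemma~\ref{lem:round} with $c=D^{r-t+1}$, and replace $w$ by the answers
\EndFor
\State \Return a matching of maximum revealed welfare
\end{algorithmic}
\caption{\textsc{Match-FewRounds}$(r,p)$}
\end{algorithm}

\begin{lemma}\label{lem:first}
A $(3D^r,3D)$-cap can be computed in polynomial time from the answers of round $1$.
\end{lemma}

\begin{proof}
Build a greedy matching $M$ by scanning the pairs queried in round $1$ in non-increasing order of value. For $\tau>0$, let $\nu=\nu(\tau)$ be the number of pairs of $M$ with value at least $\tau$. Let $U$ and $T$ be the sets of agents and items in these pairs. Every pair queried in round $1$ with value at least $\tau$ has its agent in $U$ or its item in $T$. Moreover, $\int_0^\infty\nu(\tau)\,d\tau$ is the weight of $M$, which is at most $R$.

For each $\tau$ we define a set $N_\tau$ of agents, using only the answers, such that for every matching $X$
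\begin{equation}\label{eq:level}
|N_\tau|\le3D^r\nu\qquad\text{and}\qquad\bigl|\{i\notin N_\tau: v_{i,X(i)}\ge\tau\}\bigr|\le3D\nu.
\end{equation}
Call the agents in the second set \emph{missed}.

\emph{Case 1: $\nu=0$.} All top items were queried, so all values are below $\tau$. Take $N_\tau=\emptyset$.

\emph{Case 2: $\nu\ge D/\theta$.} Let $N_\tau$ contain the agents with $v_{i,A_0(i)}\ge\tau$. Each of them lies in $U$ or has $A_0(i)\in T$, so $|N_\tau|\le\nu+D^r\nu$. A missed agent prefers $X(i)$ to $A_0(i)$. By Lemma~\ref{lem:sd}, there are at most $n/D^r=D^2/\theta\le D\nu$ such agents.

\emph{Case 3: $1\le\nu<D/\theta$.} Then $\nu\le D$ and $\nu<\theta^{p-1}$. Choose $j\in[p-1]$ with $\theta^{j-1}\le\nu<\theta^j$. Let $N_\tau$ contain the agents who value both $A_j(i)$ and $A'_j(i)$ at $\tau$ or more. Such an agent lies in $U$ or has $(A_j(i),A'_j(i))\in T\times T$. At most $c_j$ agents share any one ordered pair of items, so
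\[
|N_\tau|\le\nu+\nu^2c_j\le\nu+\nu^2+\nu^2D^r/\theta^j\le3D^r\nu.
\]
A missed agent is of one of three kinds.
\begin{itemize}
\item She lies in $U$. There are at most $\nu$ such agents.
\item She values $A_j(i)$ below $\tau$, and so prefers $X(i)$ to it. By Lemma~\ref{lem:sd}, there are at most $n/(Dc_j)\le D\theta^{j-1}\le D\nu$ such agents.
\item Neither of these holds. Then $A_j(i)\in T$ and $X(i)\succ_iA'_j(i)$. Only $\nu$ classes of $A_j$ are involved. Each has at most $Dc_j$ members, so by Lemma~\ref{lem:sd} it contains at most $D$ such agents.
\end{itemize}
This proves \eqref{eq:level}.

Let $w_i$ be the measure of $\{\tau>0:i\in N_\tau\}$. It is easily computed, since $N_\tau$ changes only when $\tau$ passes an answer. The quantity $(v_{i,X(i)}-w_i)^+$ is at most the measure of the set of $\tau$ at which $i$ is missed. Integrating \eqref{eq:level} over $\tau$ gives both conditions of a cap.
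\end{proof}

\begin{theorem}\label{thm:upper}
\textsc{Match-FewRounds} is a polynomial-time $(r,2p+r-1)$-mechanism, and
\[
\OPT\le(r+5)\left\lceil n^{p/(p(r+2)-1)}\right\rceil\cdot R.
\]
For constant $r$ and $p=\lceil\log_2n\rceil$, its distortion is $O(n^{1/(r+2)})$.
\end{theorem}

\begin{proof}
Each agent receives at most $2p$ queries in round $1$ and one in each later round. If $r=1$, Lemma~\ref{lem:first} gives $\OPT\le6DR$. Otherwise, Lemma~\ref{lem:round} and induction show that round $t\ge2$ produces a $(D^{r-t+1},(t+4)D)$-cap. Taking $t=r$ gives the bound. Finally, $\frac{p}{p(r+2)-1}\le\frac1{r+2}+\frac1p$, and $n^{1/p}\le2$ when $p\ge\log_2n$.
\end{proof}

\subsection{Every Round Is Needed}

With Section~\ref{sec:graphs} in mind, we prove all matching lower bounds in a slightly stronger form. Fix a constant $k\ge1$. We let the mechanism return any set $H$ of agent--item pairs in which each item appears at most $k$ times, and we credit it with the total value of $H$. The benchmark remains the best matching.

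The hard instances have a common shape. Given integers $q,d,b$ and a list of $h$ subsets of $[d]$, the \emph{product profile} has an agent for each $(z,\sigma)\in[q]^d\times[b]$. If the $\ell$-th set of the list is $B$, this agent ranks the item $(\ell,z|_B)$ at position $\ell$, where $z|_B$ is the restriction of $z$ to $B$. All other items follow position $h$ and have value $0$ for her. If $n\ge\max\{b,h\}q^d$, we pad the instance to size $n$ with worthless items and with agents whose values are all zero. We ignore the padding from now on.

For $F\subseteq[d]$, an \emph{$F$-cell} is a set of agents obtained by fixing the coordinates of $z$ outside $F$. It has $bq^{|F|}$ members. At a position with set $B$, they rank $q^{|F\cap B|}$ distinct items, each equally often.

\begin{lemma}\label{lem:unserved}
Let $C$ be an $F$-cell, let $S\subseteq C$ with $|S|\ge\beta|C|$, and suppose that $b\ge4k/\beta$. Fix an output $H$ and at most two of the first $h$ positions. Call an agent of $S$ \emph{unserved} if $H$ pairs her with none of her items at these positions. At each position with set $B$, the unserved agents rank at least $\frac\beta2q^{|F\cap B|}$ distinct items.
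\end{lemma}

\begin{proof}
The members of $C$ rank at most $2q^{|F|}$ items at the fixed positions. These items serve at most $2kq^{|F|}\le\beta|C|/2$ agents. Hence at least $\beta|C|/2$ agents are unserved, and each item accounts for at most $|C|/q^{|F\cap B|}$ of them.
\end{proof}

In the next proof the mechanism has no query to spare. Whenever it asks two useful questions at once, the adversary can render both useless at the cost of only one coordinate.

\begin{theorem}\label{thm:sharp}
For every constant $r\ge1$, every deterministic $(r,r+2)$-mechanism for One-Sided Matching has distortion $\Omega(n^{1/(r+1)})$.
\end{theorem}

\begin{proof}
Set $d=r+1$, $\beta=1/(2rd^3)$, $b=4k/\beta$ and $q=\lfloor(n/b)^{1/d}\rfloor$. Use the product profile with the list
\[
P_0,\ P_1,Q_1,\ P_2,Q_2,\ \dots,\ P_{d-1},Q_{d-1},\ P_d,
\]
where $P_0=\emptyset$, $P_j=\{1,\dots,j\}$ and $Q_j=\{2,\dots,j+1\}$. We name positions by their sets.

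For a valuation profile $\bv$, let $\Phi(\bv)=\sum_{a\in\A}\max_iv_{i,a}$. No output has value above $k\Phi(\bv)$. Let $\bv^0$ give everyone value $q^{-j}$ at $P_j$ and at $Q_j$, so that $\Phi(\bv^0)=2d$. Run the mechanism on $\bv^0$. We show that the distortion is $\Omega(q)$.

\emph{Case 1: at least half of the agents are left unqueried at one of $P_0,\dots,P_d$.} Then for some $j$, at least a $\frac1{2(d+1)}\ge\beta$ fraction of the agents are not queried at $P_j$. Apply Lemma~\ref{lem:unserved} to these agents, with $F=[d]$ and the position $P_j$. Raise the values of the unserved ones at $P_j$ to $q^{1-j}$. The new values are consistent with the rankings, and neither the answers nor the value of the output change. Now $\OPT\ge\frac\beta2q^jq^{1-j}=\beta q/2$, whereas the output has value at most $2dk$.

\emph{Case 2: at least half of the agents are queried at all of $P_0,\dots,P_d$.} The budget is $d+1$, so these agents are queried exactly once at each of these positions. Since $d>r$, each of them is asked about two of $P_1,\dots,P_d$ in the same round. Hence there are a round $t$ and distinct $a,a'\in[d]$ such that at least a $1/(2rd^2)$ fraction of all agents are first queried at both $P_a$ and $P_{a'}$ in round $t$. Let $F=\{2,\dots,d\}$. By averaging, some $F$-cell $C$ contains a set $S$ of at least $|C|/(2rd^2)$ such agents.

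Define $\bv^1$ by multiplying by $q$ the values of the agents of $S$ at $P_a$ and $P_{a'}$. This is consistent with the rankings. The members of $C$ rank only $q^{a-1}$ items at $P_a$ and $q^{a'-1}$ items at $P_{a'}$, so $\Phi(\bv^1)\le2d+2$.

Run the mechanism on $\bv^1$. The answers before round $t$ are unchanged, and thus so are the queries of round $t$. Every agent of $S$ is therefore queried at $P_a$ and $P_{a'}$, and at no more than $d-1$ other positions. Consider the $d$ disjoint sets of positions
\[
\Gamma_0=\{P_0\},\qquad \Gamma_j=\{P_j,Q_j\}\setminus\{P_a,P_{a'}\}\quad\text{for }j\in[d-1].
\]
Each agent of $S$ receives no query in at least one of them. So for some $j$, at least $|S|/d\ge\beta|C|$ agents of $S$ receive no query in $\Gamma_j$.

Apply Lemma~\ref{lem:unserved} to these agents and the positions $\Gamma_j$, and raise the values of the unserved ones on $\Gamma_j$ to $q^{1-j}$. For $j=0$ this raises the top value. For $j\ge1$, these agents now have value $q^{1-j}$ at both $P_j$ and $Q_j$, whether or not $j\in\{a,a'\}$. In both cases the values remain consistent. The execution is the same as on $\bv^1$, and its output has value at most $(2d+2)k$. Since $Q_j\subseteq F$, the items at $Q_j$ (at $P_0$ if $j=0$) give $\OPT\ge\frac\beta2q^jq^{1-j}=\beta q/2$.
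\end{proof}

Combining this with the case $p=1$ of Theorem~\ref{thm:upper} settles the first prediction of \cite{ABFV24} for matching.

\begin{corollary}\label{cor:sharp}
Let $\lambda\ge3$ be a constant. One-Sided Matching has a deterministic $(r,\lambda)$-mechanism with distortion $O(n^{1/\lambda})$ if and only if $r\ge\lambda-1$. For $r=\lambda-2$, the optimal distortion is $\Theta(n^{1/(\lambda-1)})$.
\end{corollary}

\subsection{Lower Bounds for Many Queries}

We next describe an adversary that works against any budget. It does not depend on the set of outcomes, and we will reuse it for social choice.

Let $L>\lambda$. Label the first $L^r$ positions of every ranking by the strings in $[L]^r$, in lexicographic order. The \emph{block} of a string of length at most $r$ is the interval of positions that have it as a prefix. Write $u^t$ for the prefix of $u$ of length $t$. For distinct positions $u',u$, let $t(u',u)$ be the first index at which they differ.

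A \emph{partition tree} on a nonempty set $C_0$ of agents assigns a partition $\Pi_u$ of $C_0$ to each string $u$ of length at most $r$. The empty string has the partition $\{C_0\}$, and extending a string refines its partition.

\begin{lemma}\label{lem:hide}
Fix the rankings, a partition tree and a deterministic $(r,\lambda)$-mechanism, and let $\beta=(1-\lambda/L)^r$. There are a position $u$, sets $C_0\supseteq C_1\supseteq\dots\supseteq C_r\supseteq S$ with $C_t\in\Pi_{u^t}$ and $|S|\ge\beta|C_r|$, and a consistent profile $\bv$ with values in $\{0,1\}$, such that:
\begin{enumerate}
\item[(i)] an agent has value $1$ at a position $u'$ only if $u'$ precedes $u$ and she belongs to $C_{t(u',u)}$;
\item[(ii)] the agents of $S$ have value $1$ at all positions before $u$, and on $\bv$ they are never queried at $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Agents outside $C_0$ have all values zero. After round $t$ we maintain a string $u^t$, a part $C_t\in\Pi_{u^t}$ and a set $S_t\subseteq C_t$ with $|S_t|\ge(1-\lambda/L)^t|C_t|$. The agents of $S_t$ have value $1$ before the block of $u^t$ and value $0$ after it. Their values inside the block are undecided and have not been queried. All values of all other agents are decided. Initially $S_0=C_0$.

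Consider the queries of round $t$. The block of $u^{t-1}$ splits into $L$ smaller blocks, and each agent is queried in at most $\lambda$ of them. So there is an extension $u^t$ in whose block at least a $1-\lambda/L$ fraction of $S_{t-1}$ receive no query. Among the parts of $\Pi_{u^t}$ inside $C_{t-1}$, let $C_t$ be one in which these agents are densest, and let $S_t$ consist of those that lie in $C_t$. It has the required size.

Give the agents of $S_{t-1}\setminus S_t$ value $0$ on the whole block of $u^{t-1}$. Within that block, give the agents of $S_t$ value $1$ before the block of $u^t$ and value $0$ after it. This determines all answers of round $t$ and restores the invariant.

Finally, put $u=u^r$ and $S=S_r$, and give the agents of $S$ value $0$ at $u$. Property (ii) is part of the invariant. Property (i) holds because a value of $1$ at $u'$ is assigned only in round $t=t(u',u)$, and only to agents of $S_t$.
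\end{proof}

For matching, we obtain partition trees from sets. A \emph{set tree} assigns a set $B_u\subseteq[d]$ to each string $u$ of length at most $r$. The empty string receives $[d]$, and each extension of $u$ receives a subset of $B_u$. The \emph{gap} of the tree is
\[
g=\min\bigl\{\,|B_u|-|B_{u'}\cap B_{u^t}|\ :\ u',u\in[L]^r,\ u'\text{ precedes }u,\ t=t(u',u)\,\bigr\}.
\]
For $r=1$, this is the minimum of $|B_u\setminus B_{u'}|$ over $u'<u$.

\begin{lemma}\label{lem:gap}
Suppose that there is a set tree with parameters $L>\lambda$ and $d$, and with gap $g$. Let $\beta=(1-\lambda/L)^r$ and $b=\lceil4k/\beta\rceil$. If $n\ge\max\{b,L^r\}q^d$ for a positive integer $q$, then every deterministic $(r,\lambda)$-mechanism has distortion at least $\beta q^g/(2kL^r)$.
\end{lemma}

\begin{proof}
Use the product profile in which position $u$ has the set $B_u$. For every string $u$, let $\Pi_u$ be the partition into $B_u$-cells, and apply Lemma~\ref{lem:hide}. By (i), each position $u'$ before $u$ contributes at most $q^{|B_{u'}\cap B_{u^t}|}\le q^{|B_u|-g}$ items of positive value, where $t=t(u',u)$. No other position contributes any. So the output has value at most $kL^rq^{|B_u|-g}$.

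Apply Lemma~\ref{lem:unserved} to $S\subseteq C_r$ and the position $u$, and raise the values of the unserved agents at $u$ to $1$. By (ii), the values remain consistent and the execution does not change. The output keeps its value, and now $\OPT\ge\frac\beta2q^{|B_u|}$.
\end{proof}

\begin{theorem}\label{thm:many}
Fix $r\ge1$ and let $\gamma_r=r^r/(r+1)^{r+1}$. For constant $\lambda$, every deterministic $(r,\lambda)$-mechanism for One-Sided Matching has distortion $\Omega(n^{\gamma_r})$. For arbitrary $\lambda\ge1$, its distortion is at least
\[
n^{\gamma_r}\cdot2^{-O\left(\sqrt{\log n\,\log(2\lambda)}\right)}.
\]
\end{theorem}

\begin{proof}
Let $\omega$ be a uniformly random map from the nonempty strings of length at most $r$ to $\{0,\dots,r\}$. Say that $\omega$ \emph{survives} $u$ if it is nonzero on all nonempty prefixes of $u$. Put $\rho=r/(r+1)$. A position $u$ is survived with probability $\rho^r$. For $t=t(u',u)$, the strings $u'$ and $u^t$ have $r+1$ distinct nonempty prefixes between them, so both are survived with probability $\rho^{r+1}$. The difference is $\rho^r(1-\rho)=\gamma_r$. Any maps $\omega_1,\dots,\omega_d$ define a set tree through $B_u=\{j:\omega_j\text{ survives }u\}$.

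For constant $\lambda$, take $L=\lambda+1$ and list every map once. Then $d$ is a constant and $g=\gamma_rd$. Lemma~\ref{lem:gap} with $q=\Theta(n^{1/d})$ gives the first bound.

For the second bound, we may assume that $n$ is large and $\lambda\le n^{1/(2r)}$, since it is trivial otherwise. Take $L=2\lambda$, so that $\beta=2^{-r}$ and $b$ are constants. Let $q=2$ and $d=\lfloor\log_2(n/(bL^r))\rfloor$, and sample $d$ maps independently. Each of the fewer than $L^{2r}$ differences in the definition of $g$ is a sum of $d$ independent variables in $[-1,1]$ with mean $\gamma_r$. By Hoeffding's inequality, it falls below $\gamma_rd-2\sqrt{rd\ln L}$ with probability at most $L^{-2r}$. Hence some set tree has $g\ge\gamma_rd-2\sqrt{rd\ln L}$. Lemma~\ref{lem:gap} now gives the claim, because $\log L=O(\sqrt{\log n\log L})$.
\end{proof}

\begin{theorem}\label{thm:exact}
The optimal distortion of deterministic $(1,\lambda)$-mechanisms for One-Sided Matching is $\Theta(n^{1/2})$ for $\lambda\in\{2,3\}$, $\Theta(n^{2/5})$ for $\lambda\in\{4,5\}$, and $\Theta(n^{3/8})$ for $\lambda=6$.
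\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $p=1,2,3$. For the lower bounds, consider the following lists of $L=\lambda+1$ subsets of $[d]$, where $135$ stands for $\{1,3,5\}$.
\begin{center}
\begin{tabular}{cccl}
\toprule
$\lambda$ & $d$ & $g$ & $B_1,\dots,B_{\lambda+1}$\\
\midrule
3 & 2 & 1 & $\emptyset,\ 1,\ 2,\ 12$\\
5 & 5 & 2 & $\emptyset,\ 12,\ 34,\ 135,\ 245,\ 12345$\\
6 & 8 & 3 & $\emptyset,\ 123,\ 456,\ 1478,\ 23457,\ 12568,\ 12345678$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $|B_u\setminus B_{u'}|\ge g$ whenever $u'<u$. Lemma~\ref{lem:gap} with $q=\Theta(n^{1/d})$ gives $\Omega(n^{g/d})$ for the listed budget, and hence for all smaller budgets.
\end{proof}

\section{Further Combinatorial Optimization Problems}\label{sec:graphs}

In the problem \emph{Ordinal-$k$-Max-on-Graphs} of \cite{ABFV24}, the $n$ agents are the nodes of a known graph $G$. Each agent ranks her neighbors, and the edge $\{i,j\}$ has weight $v_{i,j}+v_{j,i}$. We seek a heaviest member of a known family $\mathcal F$ of subgraphs. All members have maximum degree at most $k$, and every matching of $G$ with at most $\lfloor n/(3k)\rfloor$ edges is contained in some member. Examples include Two-Sided Matching, General Graph Matching, Clique Packing, Short Cycle Packing and $k$-Constrained Resource Allocation.

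\begin{theorem}
Let $k$ be a constant and $n\ge3k$. Ordinal-$k$-Max-on-Graphs has a deterministic $(r,2p+r-1)$-mechanism whose distortion is at most $9k^2$ times the bound of Theorem~\ref{thm:upper}. When $G$ is complete or balanced complete bipartite, the lower bounds of Theorems~\ref{thm:sharp}, \ref{thm:many} and~\ref{thm:exact} hold, up to constant factors, for every such family $\mathcal F$.
\end{theorem}

\begin{proof}
We use an observation from \cite{ABFV24}. A matching of $G$ has at most $n/2$ edges, and $\lfloor n/(3k)\rfloor\ge n/(6k)$. Keeping its heaviest edges and extending them therefore gives a member of $\mathcal F$ with at least a $1/(3k)$ fraction of its weight.

For the upper bound, form a One-Sided Matching instance whose items are copies of the agents. Each agent has value $0$ for the copies of her non-neighbors and ranks them last. A member of $\mathcal F$ corresponds to a bipartite graph of the same weight and maximum degree at most $k$, which is a union of $k$ matchings. The optimum of the graph problem is thus at most $k$ times that of the new instance.

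Run \textsc{Match-FewRounds} on the new instance. The output pairs that are edges of $G$ form directed paths and cycles, which split into three matchings of $G$. One of these has revealed weight at least $R/3$. Applying the observation to the revealed weights gives a member of $\mathcal F$ of weight at least $R/(9k)$.

For the lower bounds, place a hard instance with $\lfloor n/2\rfloor$ agents and as many items on two halves of $G$, and set all other values to $0$. The agent--item edges of any member of $\mathcal F$ use each item at most $k$ times, which Section~\ref{sec:matching} allows. By the observation, the best member of $\mathcal F$ is within a factor $3k$ of the best matching.
\end{proof}

\section{Tight Bounds for General Social Choice}\label{sec:voting}

\begin{theorem}\label{thm:voting}
Fix an integer $r\ge1$ and constants $C,\varepsilon>0$. If $r+1\le\lambda\le\min\{n^C,m^{1/r-\varepsilon}\}$, the optimal distortion of deterministic $(r,\lambda)$-mechanisms for general social choice is
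\[
\Theta\left(\min\left\{n^{1/(r+1)},\ m^{1/r}/\lambda\right\}\right).
\]
The implied constants depend only on $r$, $C$ and $\varepsilon$.
\end{theorem}

\subsection{The Lower Bound}\label{sec:poly}

Let $q$ be a prime, and let $b,h,L$ be positive integers with $L\le q^h$. Choose distinct polynomials $f_1,\dots,f_L$ over $\mathbb F_q$, each with degree at most $h$ and constant term zero.

The \emph{polynomial profile} has an agent for each $(x,z,\sigma)\in\mathbb F_q\times\mathbb F_q^r\times[b]$. For a string $u=(u_1,\dots,u_t)$ over $[L]$ with $t\le r$, let $\Pi_u$ group the agents by the vector
\begin{equation}\label{eq:cells}
\bigl(z_1-f_{u_1}(x),\ \dots,\ z_t-f_{u_t}(x)\bigr).
\end{equation}
This is a partition tree. There is an alternative $(u,Z,\sigma)$ for each $u\in[L]^r$, $Z\in\Pi_u$ and $\sigma\in[b]$. Its \emph{supporters} are the agents of $Z$ with last coordinate $\sigma$, and they rank it at position $u$. There are exactly $q$ supporters, one for each $x$. Every agent ranks the alternatives she does not support after position $L^r$, and has value $0$ for them. The profile has $bq^{r+1}$ agents and $b(qL)^r$ alternatives, and it can be padded as before.

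The property we need is the following.
\begin{quote}
$(\ast)$ If $u'\ne u$ are positions and $t=t(u',u)$, then any part of $\Pi_{u^t}$ contains at most $h$ supporters of any alternative at position $u'$.
\end{quote}
Indeed, both $z_t-f_{u_t}(x)$ and $z_t-f_{u'_t}(x)$ are fixed for such supporters. Hence the nonconstant polynomial $f_{u_t}-f_{u'_t}$ takes a prescribed value at $x$, which leaves at most $h$ choices of $x$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:voting}]
Set $L=2\lambda$, $b=2^{r+1}$ and
\[
\Delta=\min\bigl\{(n/b)^{1/(r+1)},\ (m/b)^{1/r}/L\bigr\}.
\]
We must prove a bound of $\Omega(\Delta)$, so assume $\Delta\ge2$. Choose a prime $q\in[\Delta/2,\Delta]$. Then $q=\Omega(\min\{n^{1/(r+1)},m^\varepsilon\})$ and $\lambda\le\min\{n^C,m\}$, so $L\le q^h$ for a constant $h$. The polynomial profile has at most $n$ agents and $m$ alternatives.

Apply Lemma~\ref{lem:hide}, and let $y$ be the alternative chosen on $\bv$. By (i) and $(\ast)$, $\SW(y)\le h$. The part $C_r$ has $bq$ members, so $|S|\ge2^{-r}bq=2q$. At least $q$ agents of $S$ do not support $y$. They rank at most $b$ different alternatives at position $u$, so some $y'\ne y$ is ranked there by at least $q/b$ of them.

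Raise the values of these agents for $y'$ to $1$. By (ii), the values remain consistent and the mechanism still chooses $y$. Its distortion is therefore at least $q/(bh)=\Omega(\Delta)$.
\end{proof}

\subsection{The Mechanisms}\label{sec:voting-upper}

Approximately stable committees take the place of serial dictatorship.

\begin{theorem}[{Jiang, Munagala and Wang \cite[Theorem 1]{JMW20}}]\label{thm:jmw}
For every integer $c\ge1$ and all weights $w_i\ge0$, there is a nonempty set $B$ of at most $c$ alternatives with the following property. For every alternative $x$, the agents who prefer $x$ to all members of $B$ have total weight at most $\frac{32}c\sum_iw_i$.
\end{theorem}

The cited theorem has unweighted voters. Rational weights follow by replicating voters, and real weights by taking a limit, since there are finitely many sets $B$.

\begin{lemma}\label{lem:round-voting}
Let $w$ be a $(K,E)$-cap that is known before some round, and let $B$ be as in Theorem~\ref{thm:jmw}. If each agent $i$ is asked about her favorite member $A(i)$ of $B$ in that round, the answers form a $(c,E+32K/c)$-cap.
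\end{lemma}

\begin{proof}
The answers about any one member of $B$ sum to at most $R$, which gives the first condition. For the second, sum \eqref{eq:step} over the agents.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:voting}]
Suppose that, for an integer $D$, an $(O(D^r),O(D))$-cap is known after round $1$. Applying Lemma~\ref{lem:round-voting} with $c=D^{r-t+1}$ in rounds $t=2,\dots,r$ gives distortion $O(D)$, using $r-1$ further queries. We obtain such a cap in two ways, and the mechanism uses the one with the smaller $D$.

\emph{The bound in terms of $n$.} Let $D=\lceil n^{1/(r+1)}\rceil$, and take $B$ from Theorem~\ref{thm:jmw} with unit weights and $c=D^r$. In round $1$, ask each agent about her top alternative and about her favorite in $B$. Let $w_i$ be the second answer. Then $\sum_iw_i\le D^rR$. For any $x$, at most $32n/D^r\le32D$ agents have $v_{i,x}>w_i$, and each of their values is at most $R$. So $w$ is a $(D^r,32D)$-cap. The mechanism uses $r+1$ queries in total.

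\emph{The bound in terms of $m$.} Let
\[
D=\lceil m^{1/r}/\lambda\rceil,\qquad J=\lceil1/\varepsilon\rceil,\qquad s=\max\left\{1,\left\lfloor\tfrac{\lambda-r}{rJ}\right\rfloor\right\},\qquad P=s^r.
\]
Then $s=\Omega(\lambda)$, $P\le m$ and $D^J\ge m$. In round $1$, query each agent $i$ at position $1$ and at the positions $s^{r-1},2s^{r-1},\dots,P$. Let $v_i^*$ be her top value and $w_i$ her value at position $P$.

For $j\in[J]$, let $\pi_{i,j}$ be the last position in $[P]$ at which her value is at least $v_i^*/D^j$. Alongside the queries of Lemma~\ref{lem:round-voting}, we locate each $\pi_{i,j}$ by $s$-ary search, a batched form of the threshold search of \cite{ABFV21}. After round $t$ we know the largest multiple of $s^{r-t}$, possibly $0$, that is at most $\pi_{i,j}$. Maintaining this takes at most $s-1$ queries for each $j$ in each round $t\ge2$. At the end, every position $\pi_{i,j}$ has been queried. The total number of queries is at most $r$ if $s=1$, and at most $r+rJs\le\lambda$ otherwise.

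It remains to show that $w$ is a cap; recall that $R$ refers to the end of the execution. Agent $i$ has revealed value at least $w_i$ for $P$ alternatives, so
\[
\sum_iw_i\le mR/P=O(D^r)\,R.
\]
Similarly, $\sum_iv_i^*\le mR$. Fix an alternative $x$ and an agent with $v_{i,x}>w_i$, so that $x$ is among her first $P$ positions. Either $v_{i,x}<v_i^*/D^J\le v_i^*/m$, or there is a smallest $j\in[J]$ with $v_{i,x}\ge v_i^*/D^j$. In the latter case, the query at $\pi_{i,j}$ makes her revealed value for $x$ at least $v_i^*/D^j\ge v_{i,x}/D$. Summing over the agents gives $\sum_i(v_{i,x}-w_i)^+\le(D+1)R$.
\end{proof}

\subsection{Randomization Versus One More Round}

In the next theorem, the mechanism may randomize both its queries and its output. The limits on rounds and queries apply to every execution.

\begin{theorem}\label{thm:random}
Fix $r\ge1$ and $C>0$. If $r+1\le\lambda\le n^C$ and $m\ge(n\lambda)^{r+3}$, the optimal distortion of randomized $(r,\lambda)$-mechanisms for general social choice is $\Theta(n^{1/(r+2)})$.
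\end{theorem}

\begin{proof}
For the upper bound, consider the first mechanism of Section~\ref{sec:voting-upper} for $r+1$ rounds, with $D=\lceil n^{1/(r+2)}\rceil$. Stop it after $r$ rounds. It has used $r+1$ queries and holds a $(D^2,O(D))$-cap $w$, relative to the values revealed so far. Take $B$ from Theorem~\ref{thm:jmw} with weights $w$ and $c=D$. Inequality \eqref{eq:step}, with $w'_i=\max_{y\in B}v_{i,y}$, gives
\[
\OPT\le O(D)\,R+\sum_{y\in B}\SW(y).
\]
With probability $1/2$, return an alternative of maximum revealed welfare. Otherwise, return a uniformly random member of $B$. The distortion is $O(D)$.

For the lower bound, assume that $n$ is large. Choose a prime $q$ with $q^{r+2}\le n\le(2q)^{r+2}$, and use the polynomial profile with $b=q$, $L=rn\lambda q$ and a constant $h$. It has $q^{r+2}\le n$ agents and $q(qL)^r\le r^rn^{r+2}\lambda^r\le m$ alternatives.

Draw $u\in[L]^r$ and $\sigma^*\in[q]$ uniformly and independently. Let $C_t$ be the part of $\Pi_{u^t}$ on which \eqref{eq:cells} is zero. At a position $u'$ before $u$, give value $1$ to the agents of $C_{t(u',u)}$. At position $u$, give value $1$ to the supporters of $(u,C_r,\sigma^*)$. All other values are $0$. The sets $C_t$ are nested, and $t(u',u)$ does not decrease as $u'$ moves toward $u$, so these values are consistent. Also, $\OPT=q$.

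Fix the random choices of the mechanism. Consider a simulated execution in which a query of round $t$ receives the answer $0$ if it lies in the block of $u^t$, and its true answer otherwise. The simulated answers of round $t$ depend only on $u^t$, so the simulated queries of round $t$ depend only on $u^{t-1}$. There are at most $n\lambda$ of them, and thus they meet the block of $u^t$ with probability at most $n\lambda/L$. By a union bound, the simulated and real executions coincide except with probability $rn\lambda/L=1/q$.

The simulated winner does not depend on $\sigma^*$. If it is an alternative at position $u$, its expected welfare is at most $1$. Otherwise its welfare is at most $h$, by $(\ast)$. The expected welfare of the real winner is therefore at most $h+1+q\cdot\frac1q=h+2$. Averaging over the random choices of the mechanism, some instance has distortion at least $q/(h+2)$.
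\end{proof}

When only the output is random, a round can replace the randomness in every case, with no condition on $n$, $m$ or $\lambda$. The proof asks each agent about a quantile of the lottery, a device also used to round stable lotteries in \cite{JMW20}.

\begin{theorem}\label{thm:derandomize}
In One-Sided Matching or general social choice, suppose that an $(r,\lambda)$-mechanism with deterministic queries and a random output has distortion $\alpha<\infty$. Then some deterministic $(r+1,\lambda+1)$-mechanism has distortion at most $4\alpha$.
\end{theorem}

\begin{proof}
Make the queries of the given mechanism, and let $\mu$ be the distribution of its output. Let $a_i$ be the highest-ranked option of agent $i$ such that $\Pr_{X\sim\mu}[X(i)\succeq_ia_i]\ge1/(2\alpha)$. Ask each agent $i$ about $a_i$, and return an outcome of maximum revealed welfare. Averaging the revealed welfare over $\mu$ shows that $\sum_iv_{i,a_i}\le2\alpha R$.

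Let $X^*$ be optimal, $S=\{i:X^*(i)\succ_ia_i\}$ and $W=\sum_{i\in S}v_{i,X^*(i)}$. Then $\OPT\le2\alpha R+W$.

Define $\bv'$ by starting from the values revealed in the first $r$ rounds. For each $i\in S$, raise her values at or above $X^*(i)$ to $v_{i,X^*(i)}$ wherever they are smaller. The profile $\bv'$ is consistent and lies between those revealed values and the true ones. It thus agrees with all answers of the first $r$ rounds, so the given mechanism outputs $\mu$ on $\bv'$ too. Under $\mu$, an agent $i\in S$ receives an option at or above $X^*(i)$ with probability less than $1/(2\alpha)$. Hence
\[
W\le\OPT(\bv')\le\alpha\,\mathbb E_{X\sim\mu}\bigl[\SW(X\mid\bv')\bigr]\le\alpha\left(R+\frac W{2\alpha}\right).
\]
It follows that $W\le2\alpha R$, and so $\OPT\le4\alpha R$.
\end{proof}

For example, Theorems~\ref{thm:many} and~\ref{thm:derandomize} imply that, for constant $r$ and $\lambda$, a matching mechanism with deterministic queries has distortion $\Omega(n^{\gamma_{r+1}})$ even if it outputs a lottery.

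\section{Conclusion and Open Problems}\label{sec:open}

The optimal deterministic tradeoff between queries and distortion depends on interaction. In matching, a constant number $\lambda\ge3$ of queries reaches its full power only with $\lambda-1$ rounds. In social choice with sufficiently many alternatives and polynomially many queries, the number of rounds alone determines the distortion once $\lambda>r$.

The main open problem is the exact exponent for matching with many queries, which lies between $\gamma_r$ and $1/(r+2)$. For one round, the interval is $[1/4,1/3]$. Better set trees cannot raise its lower end: every long sequence of subsets of $[d]$ contains $B_{u'}$ and a later $B_u$ with $|B_u\setminus B_{u'}|\le(\frac14+o(1))d$ (see \cite{TW98}). It also remains to determine the power of randomized queries in few rounds, for matching and for elections with fewer alternatives than Theorem~\ref{thm:random} requires. Finally, our lower bounds use unrestricted values, and the role of rounds under unit-sum normalization is a separate question.

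\end{document}
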